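# A sharp detection threshold for dynamic cross-scale coherence without spectral leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Knight and Ombao introduced cross-scale wavelet coherence to describe time-varying coupling between frequency bands of brain signals. Their estimators use Haar wavelets, whose scales overlap in frequency. This paper determines what can be learned once the overlap is removed. We study their Gaussian model with periodised Shannon wavelets and fixed numbers of scales and channels. The spectra are uniformly non-degenerate, and Lipschitz in time apart from at most one jump in the cross-scale terms.

Even with known single-scale spectra, cross-scale coherence cannot be estimated consistently. A jump between adjacent scales at a known time can be, at the minimax rate $(\log T)^{-1/2}$. For an unknown time we find a sharp threshold in

$$\kappa=\pi^{-2}\sum\arcsin^2(s/2),$$

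where $s$ runs over the singular values of the jumps in the normalised adjacent-scale spectra. If $\kappa<1$, the change can be neither detected nor dated consistently. If $\kappa>1$, an explicit scan detects it and dates it to within $O_P(1)$ samples. Hence consistent detection of a change in one pair of scales needs five channels, and of an onset from zero needs 37. Both numbers are attained. The same threshold governs the Haar model in white noise when two individually stationary groups of channels, with known spectra, are band-passed to adjacent octaves.

**Keywords:** Change point; Contiguity; Hilbert matrix; Locally stationary time series; Shannon wavelets

## 1 Introduction

The question behind this paper comes from the analysis of electroencephalograms (EEGs): can a single record reveal how the coupling between two frequency bands evolves? Wu, Knight and Ombao (2023), hereafter WKO, approach it through the representation

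$$X_t=\sum_j\sum_k V_j(k/T)\,\psi_j(k-t)\,z_{j,k},\qquad \operatorname{Cov}(z_{j,k},z_{l,k'})=\delta_{kk'}Q_{jl}(k/T).\tag{1}$$

The matrices $Q_{jl}$ relax the orthogonality between scales assumed by Nason, von Sachs and Kroisandt (2000) and Park, Eckley and Ombao (2014). Proposition 9 of WKO states that, for Haar wavelets, the resulting cross-scale coherence is consistently estimable. Their data analysis then reads scales 1 and 2 as the 32–64 Hz and 16–32 Hz bands.

That reading is approximate, because each Haar scale leaks power into the other bands. It is exact for Shannon wavelets. WKO's Remark 1 allows any wavelet family in (1), and Haar and Shannon are the two families for which Nason et al. (2000) prove stable inversion of the single-scale problem. We ask how much of the cross-scale theory survives when scales really are frequency bands.

For stationary processes the answer is classical: disjoint bands are uncorrelated. Morel et al. (2022) therefore measure scale dependence by nonlinear statistics, and Olhede and Ombao (2013) study frequency coupling through cyclostationary models and repeated trials. Dynamic coherence is a different matter. Local stationarity correlates neighbouring Fourier coefficients (Dwivedi and Subba Rao, 2011), so a time-varying $Q_{jl}$ does affect the law of the record. Jumps in single-scale spectra can be found consistently (Cho and Fryzlewicz, 2012), and one might expect the same across scales.

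Our main result is that this expectation fails below a fixed jump size, however long the record. The reason can be described informally. Two adjacent bands interact through the Fourier coefficients on either side of their common edge, and a jump makes the covariance between these coefficients a modulated Hilbert matrix. Doubling the number of coefficients adds $\kappa\log2$ nats of information, but also doubles the number of distinguishable change times. The two effects balance at $\kappa=1$.

This balance is the non-degeneracy condition of Kahane and Peyrière (1976) for multiplicative cascades. The closest statistical result we know is the threshold of Arias-Castro et al. (2008) for detecting a path in a tree of independent observations. Our lower bound uses the truncated second moment method, as in Berestycki (2017). Here the signal lies in a covariance, and there is neither a tree nor independence between levels. We handle this by truncating the likelihood against its marginals far from the band edge. The arcsine comes from known asymptotics of Hankel matrices (Widom, 1966; Fedele and Gebert, 2019), which we rederive in the uniform form needed.

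Section 2 sets out the model and reduces it to the band edges. Section 3 gives the lower bounds, the matching procedures and the consequences for Haar wavelets. Section 4 evaluates the threshold in two scenarios, and Section 5 discusses its scope. Proofs are in Appendix A.

## 2 Band-limited nonstationary subprocesses

### 2.1 Wavelets and frequency bands

Let $T=2^J$. Times and Fourier indices lie in $\mathbb Z_T$, rescaled time lies in $\mathbb R/\mathbb Z$, and $|\cdot|$ denotes distance from zero in either group. For a series $x$ and a matrix function $f$, write

$$\hat x_a=T^{-1/2}\sum_t x_te^{-2\pi\mathrm i at/T},\qquad f[r]=T^{-1}\sum_t f(t/T)e^{-2\pi\mathrm i rt/T}.$$

Multiplication by $f(t/T)$ is denoted $M_f$. Its $(a,b)$ block in the Fourier basis is $f[a-b]$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The $j$th octave is $\Omega_j=\{a:2^{-j-1}T<|a|\le2^{-j}T\}$, and $\Pi_j$ is the projection onto these frequencies. The periodised Shannon wavelet is

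$$\psi_j(t)=2^{j/2}T^{-1}\sum_{a\in\Omega_j}e^{2\pi\mathrm i at/T}.$$

### 2.2 The cross-scale process

Fix the number of channels $P$, the number of scales $J_0\ge2$, and constants $c_0\in(0,1)$ and $L>0$. Put $\beta=1-c_0^2$. Constants $c,C$ and $O(\cdot)$ terms depend only on quantities declared fixed, and $T$ is taken large.

**Definition 1.** Let $S(u)=[S_{jl}(u)]_{j,l\le J_0}$ be a real symmetric matrix with $P\times P$ blocks. Let the vectors $(\xi_{1,k},\dots,\xi_{J_0,k})\sim N(0,S(k/T))$ be independent over $k\in\mathbb Z_T$. The observed record, whose law is denoted $\mathbb P_S$, is

$$X_t=\sum_{j=1}^{J_0}\sum_{k\in\mathbb Z_T}\psi_j(k-t)\,\xi_{j,k},\qquad t\in\mathbb Z_T.\tag{2}$$

This is (1) with $\xi_{j,k}=V_j(k/T)z_{j,k}$ and $S_{jl}=V_jQ_{jl}V_l^\top$. The single-scale spectra are $S_j=S_{jj}$, and WKO's coherence is $\rho_{jl}^{(p,q)}=S_{jl}^{(p,q)}/(S_j^{(p,p)}S_l^{(q,q)})^{1/2}$.

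**Definition 2.** For $\tau\in\mathbb Z_T$ and $\theta=\tau/T$, the class $\mathcal S_\tau$ consists of the spectra such that

- (a) $c_0I\preceq S(u)\preceq c_0^{-1}I$ for all $u$;
- (b) each $S_j$ is $L$-Lipschitz on the circle;
- (c) each $S_{jl}$ with $j\ne l$ is $L$-Lipschitz on $[\theta,\theta+1)$, and so may jump at $\theta$.

The subclass without a jump is $\mathcal S_{\rm c}$.

**Remark 1.** Observing (2) is equivalent to observing $Z_j=2^{-j/2}\Pi_jX=\Pi_j\xi_j$ for $j\le J_0$. The same experiment results from restricting each Haar subprocess to its own octave, since the scale-$j$ Haar filter has no zero there. Thus (2) is also the Haar model with its leakage deleted.

**Definition 3.** For $S\in\mathcal S_\tau$, let

$$K_{jl}=S_j^{-1/2}S_{jl}S_l^{-1/2},\qquad\Delta_j=K_{j,j+1}(\theta)-K_{j,j+1}(\theta-),$$

and put $\Gamma(S)=(2\mathrm i)^{-1}\operatorname{diag}(\Delta_1,\dots,\Delta_{J_0-1})$. For a matrix $\Gamma$ with singular values $\gamma_p<1$, define

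$$\kappa(\Gamma)=\frac1{\pi^2}\sum_p\arcsin^2\gamma_p.$$

The *jump index* of $S$ is $\kappa(S)=\kappa(\Gamma(S))$.

**Remark 2.** The matrices $S_j^{-1/2}V_j$ are orthogonal and continuous, so $\Delta_j$ has the same singular values as the jump of $Q_{j,j+1}$. If the $S_j$ are diagonal, then $K_{jl}=\rho_{jl}$. Condition (a) gives $[K_{jl}]\succeq c_0^2I$. Hence $\|K_{jl}\|\le\beta$ for $j\neq l$, and $\|\Gamma(S)\|\le\beta$.

### 2.3 Covariance across a band edge

Standardise the record by setting

$$Y=\sum_j\Pi_jM_{S_j^{-1/2}}Z_j.\tag{3}$$

For given single-scale spectra this transformation is invertible, because a compression of a positive definite operator is positive definite. Put $n=2^{-J_0-2}T$ and $e_j=2^{-j-1}T$. Collect the coefficients above and below the band edges in

$$x_a=(\hat Y_{e_j+a})_{j<J_0},\qquad y_b=(\hat Y_{e_j+1-b})_{j<J_0},\qquad1\le a,b\le n.$$

All the indices used are distinct. Write $w=(x,y)$.

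**Definition 4.** For $\theta\in\mathbb R/\mathbb Z$ and a complex matrix $\Gamma$ with $\|\Gamma\|\le\beta$, let

$$H_\theta(a,b)=\frac{e^{-2\pi\mathrm i(a+b-1)\theta}}{\pi(a+b-1)},\qquad A=\begin{pmatrix}0&H_\theta\otimes\Gamma\\(H_\theta\otimes\Gamma)^*&0\end{pmatrix}.$$

Under the *edge model* $\mathbb G_{\theta,\Gamma}$ for $Y$, the vector $w$ is circular complex Gaussian with covariance $I+A$. The remaining real coordinates of $Y$ are standard Gaussian and independent of $w$. The law with $\Gamma=0$ is $\mathbb G_0$.

The matrix $H=H_0$ is positive semidefinite, and $\|H\|\le1$ by Hilbert's inequality. As $H_\theta$ differs from $H$ only by diagonal unitary factors, $\|A\|\le\beta$.

**Proposition 1.** *For $S\in\mathcal S_\tau$, the covariances of $Y$ under $\mathbb P_S$ and under $\mathbb G_{\tau/T,\Gamma(S)}$ differ by $O(1)$ in Frobenius norm. Both Kullback–Leibler (KL) divergences between these laws are $O(1)$.*

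PROOF: See Appendix A.1.

For an integer interval $\mathcal I\subset[1,n]$, let $A^{\mathcal I}$ retain the entries of $A$ with $a,b\in\mathcal I$ and be zero elsewhere. The likelihood ratio of $(x_a,y_a)_{a\in\mathcal I}$ against $\mathbb G_0$ is given by

$$\log\Lambda^{\mathcal I}_{\theta,\Gamma}=w^*A^{\mathcal I}(I+A^{\mathcal I})^{-1}w-\log\det(I+A^{\mathcal I}).\tag{4}$$

For an empty interval, $\Lambda^{\mathcal I}=1$.

**Property 1.** *Let $1\le m\le m'\le n$, $\mathcal I=[m,m']$ and $\ell=1+\log(m'/m)$. Then $\|A^{\mathcal I}\|_F^2\le C\ell\|\Gamma\|_F^2$, and expectations under $\mathbb G_{\theta,\Gamma}$ satisfy the following.*

*(i) $\mathbb E\log\Lambda^{\mathcal I}_{\theta,\Gamma}=\kappa(\Gamma)\ell+O(\sqrt\ell)$.*

*(ii) If $\|\Gamma'\|\le\beta$ and $\delta=|\theta-\theta'|>0$, then $\mathbb E\Lambda^{\mathcal I}_{\theta',\Gamma'}\le\exp\{C+C(m\delta)^{-2}\}$.*

PROOF: See Appendix A.2.

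## 3 Estimation theory

### 3.1 Smooth coherence and changes at a known time

**Proposition 2.** *(i) If $S,S'\in\mathcal S_\tau$ have the same single-scale spectra and the same jumps $\Delta_j$, then $\mathrm{KL}(\mathbb P_S\|\mathbb P_{S'})\le C$.*

*(ii) If $\tau$ and the single-scale spectra are known, then for each $j<J_0$,*

$$\frac c{\log T}\le\inf_{\hat\Delta_j}\sup_{S\in\mathcal S_\tau}\mathbb E_S\|\hat\Delta_j-\Delta_j\|_F^2\le\frac C{\log T}.$$

PROOF: See Appendix A.3.

**Remark 3.** By (i), any two members of $\mathcal S_{\rm c}$ with the same single-scale spectra have mutually contiguous laws. No functional that separates two such members has a consistent estimator. For $j\ne l$ and $u\ne v$, this includes $\rho_{jl}(u)$ and $\rho_{jl}(u)-\rho_{jl}(v)$. Jumps between non-adjacent scales cannot be estimated consistently either.

### 3.2 Changes at an unknown time: lower bound

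The next result holds even if the statistician is given all the candidate spectra.

**Proposition 3.** *Fix $\kappa_0<1$ and $\epsilon>0$, and let $\mathcal T\subset\mathbb Z_T$ have at least $\epsilon T$ elements. Let $S^\circ\in\mathcal S_{\rm c}$ and $S^\tau\in\mathcal S_\tau$, $\tau\in\mathcal T$, share their single-scale spectra, with $\kappa(S^\tau)\le\kappa_0$.*

*(i) For all events $E_T$,*

$$\mathbb P_{S^\circ}(E_T)\to0\quad\Longrightarrow\quad\frac1{\#\mathcal T}\sum_{\tau\in\mathcal T}\mathbb P_{S^\tau}(E_T)\to0.$$

*(ii) For every estimator $\hat\tau$ and every $D_T=o(T)$,*

$$\frac1{\#\mathcal T}\sum_{\tau\in\mathcal T}\mathbb P_{S^\tau}(|\hat\tau-\tau|\le D_T)\to0.$$

PROOF: See Appendix A.4.

Thus any test whose size vanishes also has vanishing average power. Periodicity does not exclude ordinary step changes: the coherence may be a step on one arc and return linearly on its complement. The bounds persist if only that arc is observed.

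### 3.3 A scan that attains the threshold

We first estimate the single-scale spectra, using Fourier covariances of the kind studied by Dwivedi and Subba Rao (2011). For $|r|\le T^{1/3}$, let $\tilde S_j[r]$ be the average of $\hat Z_{j,a+r}\hat Z_{j,a}^*$ over those $a$ with $a,a+r\in\Omega_j$. Set the other coefficients to zero. The resulting function is real and symmetric. If it is not positive definite at every $t/T$, replace it by $I$. Using $\tilde S_j$ in (3) and (4) gives statistics $\tilde\Lambda$.

Fix $\kappa_0>1$ and put $\kappa_1=(1+\kappa_0)/2$. Let $\mathcal N$ be a finite $\eta$-net of $\{\Gamma:\|\Gamma\|\le\beta\}$ in Frobenius norm. Define

$$\tilde R(t)=\max_{\Gamma'\in\mathcal N}\ \min_{m\in\{1,2,4,\dots,n\}}\Big\{\log\tilde\Lambda^{[m,n]}_{t/T,\Gamma'}-\kappa_1\log\frac nm\Big\}.\tag{5}$$

Let $\hat\tau$ maximise $\tilde R$ over $\mathbb Z_T$, and declare a change if $\tilde R(\hat\tau)\ge-\log\log T$.

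**Proposition 4.** *For a sufficiently small fixed $\eta$, the probability of declaring a change tends to zero uniformly over $\mathcal S_{\rm c}$. It tends to one uniformly over all $\tau$ and all $S\in\mathcal S_\tau$ with $\kappa(S)\ge\kappa_0$. Over the latter set,*

$$\lim_{D\to\infty}\limsup_{T\to\infty}\ \sup_{\tau,S}\ \mathbb P_S(|\hat\tau-\tau|>D)=0.$$

PROOF: See Appendix A.5.

For detection, the threshold itself belongs to the favourable side.

**Proposition 5.** *Suppose that the single-scale spectra are known, and fix $\Gamma$ with $\kappa(\Gamma)=1$. There is a test whose size tends to zero uniformly over $\mathcal S_{\rm c}$, and whose power tends to one uniformly over all $\tau$ and all $S\in\mathcal S_\tau$ with $\Gamma(S)=\Gamma$.*

PROOF: See Appendix A.5.

### 3.4 Consequences for Haar wavelets

Now use periodised Haar wavelets in (2), and add independent Gaussian white noise of fixed variance $\sigma^2>0$. With $\varphi_l(\omega)=\sum_t\psi_l(t)e^{\mathrm it\omega}$, the local spectral matrix is

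$$F(u,\omega)=\sigma^2I+\sum_{l,l'}\varphi_l(\omega)\overline{\varphi_{l'}(\omega)}S_{ll'}(u).$$

Put $\Pi_0=I-\sum_{j=1}^{J_0}\Pi_j$.

**Proposition 6.** *(i) Let $S\in\mathcal S_{\rm c}$, and let $X^{[0]},\dots,X^{[J_0]}$ be independent copies of this Haar record $X$. The laws of $X$ and of the spliced record $\sum_{j=0}^{J_0}\Pi_jX^{[j]}$ are mutually contiguous.*

*(ii) Divide the channels into groups 1 and 2, and restrict the classes of Definition 2 to spectra whose within-group blocks equal given constant matrices. Fix $1\le j<J_0$, and suppose that only $\Pi_jX^{(1)}$ and $\Pi_{j+1}X^{(2)}$ are retained. With $\omega_j=2^{-j}\pi$ and $F_{11},F_{12},F_{22}$ the group blocks of $F$, put*

$$\Gamma(S)=\frac1{2\mathrm i}F_{11}(\omega_j)^{-1/2}\{F_{12}(\theta,\omega_j)-F_{12}(\theta-,\omega_j)\}F_{22}(\omega_j)^{-1/2}.$$

*Then Propositions 3–5 hold for the retained data. The known filters $F_{11}^{-1/2}$ and $F_{22}^{-1/2}$ replace the standardisation (3), and $\beta<1$ now also depends on $\sigma$ and $J_0$.*

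PROOF: See Appendix A.6.

By (i), every consistent estimator of Haar cross-scale coherence has the same limit on a record whose octaves come from independent copies. Part (ii) shows that the threshold returns when the analysis is confined to one band in one region and the adjacent band in another.

## 4 Two scenarios

Take $J_0=2$ and $S_1=S_2=I$, and let $\chi$ be the periodic function with $\chi(u)=\frac12-u$ on $[0,1)$. For $0<\rho<1$, both scenarios below satisfy Definition 2 with suitable constants.

**Scenario 1: Reversal of coupling.** Let $S_{12}(u)=2\rho\chi(u-\theta)I$. The coherence jumps from $-\rho$ to $\rho$ in each channel, and $\kappa=P\arcsin^2(\rho)/\pi^2$.

**Scenario 2: Onset of coupling.** Let $S_{12}(u)=\rho\{\frac12+\chi(u-\theta)\}I$. The coherence jumps from $0$ to $\rho$, and $\kappa=P\arcsin^2(\rho/2)/\pi^2$.

The table gives the value of $\rho$ at which $\kappa=1$.

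| Channels $P$ | 4 | 5 | 6 | 19 | 37 | 64 |
|---|---|---|---|---|---|---|
| Reversal | none | 0.986 | 0.959 | 0.660 | 0.494 | 0.383 |
| Onset | none | none | none | none | 0.988 | 0.765 |

**Corollary 1.** *In model (2), suppose that only one of the $\Delta_j$ is non-zero. If $P\le4$, Proposition 3 applies to every admissible jump. If also $K_{j,j+1}(\theta-)=0$, it applies whenever $P\le36$. For suitable $c_0$ and $L$, neither conclusion holds with one more channel.*

PROOF: In the first case $\kappa\le P\arcsin^2(\beta)/\pi^2<P/4$. In the second, $\kappa\le P\arcsin^2(\beta/2)/\pi^2<P/36$. Sharpness follows from Proposition 4 and the two scenarios with $\rho$ close to one. ∎

For comparison, WKO analyse six channels of a 19-channel recording.

## 5 Discussion

The consistency theory for cross-scale coherence does not extend to wavelets whose scales are disjoint frequency bands. Only jumps between adjacent scales remain estimable, and their consistent detection at an unknown time is decided by whether $\kappa\ge1$. This is compatible with consistent estimation for Haar wavelets, which draws on the frequencies that two scales share.

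The results concern one Gaussian record, periodised wavelets, fixed dimensions and one change. A simultaneous jump in a single-scale spectrum could reveal the change time, and is excluded by Definition 2. Below the threshold, a test of fixed level may retain some power. We have not determined the accuracy of dating at $\kappa=1$.

## Appendix A (Technical proofs)

We use three standard facts. In (G1) and (G3), vectors are centred real or circular complex Gaussian, with covariance eigenvalues in a fixed compact subset of $(0,\infty)$.

**(G1)** The KL divergence between laws with covariances $\Sigma,\Sigma'$ is at most $C\|\Sigma-\Sigma'\|_F^2$. This follows by applying $\lambda-1-\log\lambda\le C(\lambda-1)^2$ to the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$.

**(G2)** By data processing, any two laws and any event $E$ satisfy

$$\mathbb P(E)\log\{1/\mathbb Q(E)\}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$

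A bounded divergence therefore transfers vanishing probabilities, uniformly.

**(G3)** A quadratic form $w^*Bw$ has variance at most $C\|B\|_F^2$ and fourth central moment at most $C\|B\|_F^4$. For circular $w$ and Hermitian $B,B'$, the covariance of the two forms is $\operatorname{tr}(B\Sigma B'\Sigma)$.

### A.1 Covariance approximation

PROOF OF PROPOSITION 1: Let $f$ have a bounded Lipschitz constant on the circle. Parseval's identity for its first differences, together with $|1-e^{2\pi\mathrm ir/T}|\ge4|r|/T$, gives

$$\sum_r|r|^2\|f[r]\|_F^2\le C.\tag{6}$$

Each $\Omega_j$ consists of at most two arcs. So at most $2|r|$ pairs $a\in\Omega_j$, $b\notin\Omega_j$ have $a-b=r$, and

$$\|\Pi_jM_f(I-\Pi_j)\|_F^2\le2\sum_r|r|\,\|f[r]\|_F^2\le C.\tag{7}$$

The $(j,l)$ block of the covariance of $Y$ is

$$\Pi_jM_{S_j^{-1/2}}\Pi_jM_{S_{jl}}\Pi_lM_{S_l^{-1/2}}\Pi_l.$$

By (7), deleting the two inner projections changes it by $O(1)$ in Frobenius norm. What remains is $\Pi_jM_{K_{jl}}\Pi_l$, which equals $\Pi_j$ when $j=l$.

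For $j\ne l$, write $K_{jl}(u)=\Delta_{jl}\chi(u-\theta)+f_{jl}(u)$, where $\Delta_{jl}$ is the jump, $\chi$ is as in Section 4, and $f_{jl}$ is Lipschitz on the circle. For integers $r$ with $0<|r|\le T/2$,

$$\chi[r]=\frac1{T(1-e^{-2\pi\mathrm ir/T})}=\frac1{2\pi\mathrm ir}+O(T^{-1}).$$

Hence

$$K_{jl}[r]=\frac{e^{-2\pi\mathrm ir\theta}}{2\pi\mathrm ir}\Delta_{jl}+f_{jl}[r]+O(T^{-1}).\tag{8}$$

The indices $e_j+a$ and $e_j+1-b$ differ by $r=a+b-1$. On these pairs the first term of (8) is exactly the edge model covariance. The other two terms have total squared norm at most $C\sum_r|r|\|f_{jl}[r]\|_F^2+Cn^2/T^2=O(1)$. The same holds for the transposed pairs and for their mirror images at negative frequencies.

Every other pair of indices in different bands is more than $n$ apart. By (6) and (8), those entries have total squared norm at most

$$T\sum_{j\ne l}\sum_{|r|>n}\|K_{jl}[r]\|_F^2=O(T/n)=O(1).$$

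This proves the covariance bound. The two covariances have eigenvalues in $[c_0^2,c_0^{-2}]$ and $[1-\beta,1+\beta]$ respectively, so (G1) applies. ∎

### A.2 Likelihood ratios in the edge model

PROOF OF PROPERTY 1: Restrict all matrices to $\mathcal I$. The norm bound follows from $\|H\|_F^2\le\sum_{a=m}^{m'}2/a\le2\ell$.

(i) The non-zero eigenvalues of $A$ are $\pm\gamma_p\lambda$, where $\lambda$ runs over the eigenvalues of $H$. Since $\operatorname{tr}A=0$, equation (4) gives

$$\mathbb E\log\Lambda^{\mathcal I}_{\theta,\Gamma}=-\log\det(I+A)=\sum_p\sum_{q\ge1}\frac{\gamma_p^{2q}}q\operatorname{tr}H^{2q}.\tag{9}$$

Identify $H$ with the operator on $L^2[m,m'+1)$ whose kernel is $H(\lfloor s\rfloor,\lfloor t\rfloor)$. Let $G$ have kernel $1/\{\pi(s+t)\}$ on the same space. The kernels differ by $O((s+t)^{-2})$, so $\|H-G\|_F\le C$.

The substitution $s=e^v$ makes $G$ unitarily equivalent to convolution with

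$$g(v)=\{2\pi\cosh(v/2)\}^{-1}$$

on an interval of length $\ell'=\ell+O(1)$. The function $g$ is a probability density with Fourier transform $\operatorname{sech}(\pi\zeta)$. Thus $\|G\|\le1$ and $\|G\|_F^2\le C\ell$. Telescoping gives $|\operatorname{tr}H^q-\operatorname{tr}G^q|\le Cq\sqrt\ell$ for $q\ge2$.

Let $\varrho$ be the range of the partial sums $0,v_1,\dots,v_1+\dots+v_{q-1}$. Then

$$\operatorname{tr}G^q=\int g(v_1)\cdots g(v_{q-1})\,g(v_1+\dots+v_{q-1})\,(\ell'-\varrho)_+\,dv.$$

Since $g$ is bounded and $\varrho\le\sum|v_i|$, this equals

$$\ell'g^{*q}(0)+O(q)=\frac{\ell'}{2\pi}\int\operatorname{sech}^q(\pi\zeta)\,d\zeta+O(q).$$

The errors are summable in (9) because $\gamma_p\le\beta$. Therefore

$$\mathbb E\log\Lambda^{\mathcal I}_{\theta,\Gamma}=\frac\ell{2\pi}\sum_p\int-\log\{1-\gamma_p^2\operatorname{sech}^2(\pi\zeta)\}\,d\zeta+O(\sqrt\ell).$$

Put $\gamma_p=\sin\phi$ and substitute $t=\tanh(\pi\zeta)$. The derivative of the integral in $\phi$ is

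$$\frac1\pi\int_{-1}^1\frac{2\sin\phi\cos\phi}{\cos^2\phi+t^2\sin^2\phi}\,dt=\frac{4\phi}\pi.$$

The integral is therefore $2\phi^2/\pi$, which proves (i).

(ii) Let $A'$ correspond to $(\theta',\Gamma')$. Both $A$ and $A'$ have norm below one, so $(I+A)^{-1}+(I+A')^{-1}-I$ is positive definite. Gaussian integration gives

$$\mathbb E\Lambda^{\mathcal I}_{\theta',\Gamma'}=\det(I-AA')^{-1}\le\exp\Big\{|\operatorname{tr}AA'|+\frac{\|AA'\|_F^2}{1-\beta^2}\Big\}.$$

The matrix $AA'$ is block diagonal, with blocks $H_\theta H_{\theta'}^*\otimes\Gamma\Gamma'^*$ and $H_\theta^*H_{\theta'}\otimes\Gamma^*\Gamma'$. By summation by parts, the $(a,a')$ entry of either scalar factor has modulus

$$\frac1{\pi^2}\Big|\sum_{b=m}^{m'}\frac{e^{2\pi\mathrm ib\delta}}{(a+b-1)(a'+b-1)}\Big|\le\frac1{\delta aa'}.$$

Both $|\operatorname{tr}AA'|$ and $\|AA'\|_F$ are thus at most $C\delta^{-1}\sum_{a\ge m}a^{-2}\le C/(m\delta)$. ∎

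### A.3 Known change time

PROOF OF PROPOSITION 2: (i) The two spectra have the same standardisation and the same edge model. By Proposition 1, their covariances for $Y$ differ by $O(1)$ in Frobenius norm. Apply (G1).

(ii) The full $n\times n$ matrix satisfies $\|H\|_F^2\asymp\log T$. Consider

$$\hat\Gamma=\|H\|_F^{-2}\sum_{a,b}\overline{H_\theta(a,b)}\,x_ay_b^*.$$

Its bias is $O(\|H\|_F^{-1})$ by Proposition 1 and the Cauchy–Schwarz inequality. Its variance is $O(\|H\|_F^{-2})$ by (G3). This gives the upper bound.

For the lower bound, compare $S=I$ with the spectrum obtained from it by setting

$$S_{j,j+1}(u)=S_{j+1,j}(u)=(\log T)^{-1/2}\chi(u-\theta)I.$$

Their jumps differ by $(\log T)^{-1/2}I$. Their KL divergence is bounded, by Proposition 1 and (G1). Any test between two laws has error probabilities summing to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2), so the two-point argument gives the result. ∎

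### A.4 Below the threshold

PROOF OF PROPOSITION 3: Give $\tau$ the uniform law on $\mathcal T$. By Proposition 1, the joint laws of $(\tau,Y)$ in the true and edge models have bounded KL divergences, as do the two null laws. By (G2) it suffices to work in the edge model. Write $\mathbb G_\tau$ and $\Lambda_\tau^{\mathcal I}$ for the parameters $(\tau/T,\Gamma(S^\tau))$, reserving the subscript 0 for the null law. Fix $\kappa_1\in(\kappa_0,1)$.

*Step 1: truncation.* For $z>0$ define

$$\mathcal E_\tau=\big\{\Lambda_\tau^{[1,n]}\le e^zm^{\kappa_1}\Lambda_\tau^{[m,n]}\text{ for }m=2,4,\dots,2n\big\}.$$

We show that, for large $z$ and uniformly in $T$ and $\tau$,

$$\mathbb G_\tau(\mathcal E_\tau^c)\le C/z.\tag{10}$$

Let $W_m=\log(\Lambda_\tau^{[1,n]}/\Lambda_\tau^{[m,n]})$ and $\mathcal I=[1,m-1]\cap[1,n]$. The product $\Lambda_\tau^{\mathcal I}\Lambda_\tau^{[m,n]}$ is the likelihood ratio of the Gaussian law with covariance $I+A^{\mathcal I}+A^{[m,n]}$. Moreover,

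$$\|A-A^{\mathcal I}-A^{[m,n]}\|_F^2\le C\sum_{a<m\le b}(a+b-1)^{-2}\le C.\tag{11}$$

By (G1), the divergence of $\mathbb G_\tau$ from that law is bounded. Property 1(i) then gives

$$\mathbb E_\tau W_m=\mathbb E_\tau\log\Lambda_\tau^{\mathcal I}+O(1)\le\kappa_0\log m+C\sqrt{\log m}.$$

Up to a constant, $W_m$ is the quadratic form with matrix $(I+A^{[m,n]})^{-1}-(I+A)^{-1}$. Its squared Frobenius norm is at most $C\|A-A^{[m,n]}\|_F^2\le C\log m$. Writing $m=2^i$ and using the fourth moment in (G3), we obtain for large $z$

$$\mathbb G_\tau(\mathcal E_\tau^c)\le\sum_{i\ge1}\frac{Ci^2}{(z+i)^4}\le\frac Cz.$$

*Step 2: second moment.* Put $U_\tau=\Lambda_\tau^{[1,n]}1_{\mathcal E_\tau}$. Given $\tau,\tau'$, let $d=|\tau-\tau'|$. Let $m$ be the least power of two not below $\min(T/d,2n)$, with $T/0=\infty$. The definition of $\mathcal E_\tau$ gives

$$\mathbb E_0U_\tau U_{\tau'}\le e^zm^{\kappa_1}\mathbb E_0\big[\Lambda_\tau^{[m,n]}\Lambda_{\tau'}^{[1,n]}\big]=e^zm^{\kappa_1}\mathbb E_{\tau'}\Lambda_\tau^{[m,n]}.$$

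If $m=2n$, the last expectation is one. Otherwise $md/T\ge1$, and Property 1(ii) bounds it by $C$. Since $m\le CT/(1+d)$ and $\kappa_1<1$, summation yields, for every $D\ge0$,

$$\frac1{(\#\mathcal T)^2}\sum_{|\tau-\tau'|\le D}\mathbb E_0U_\tau U_{\tau'}\le Ce^z\Big(\frac{1+D}T\Big)^{1-\kappa_1}.\tag{12}$$

*Step 3: detection.* By (10), the Cauchy–Schwarz inequality and (12) with $D=T$,

$$\frac1{\#\mathcal T}\sum_\tau\mathbb G_\tau(E_T)\le\frac Cz+\{Ce^z\,\mathbb G_0(E_T)\}^{1/2}.$$

Letting $T\to\infty$ and then $z\to\infty$ proves (i).

*Step 4: dating.* For every realisation,

$$\Big(\sum_{\tau:|\tau-\hat\tau|\le D_T}U_\tau\Big)^2\le\sum_{|\tau-\tau'|\le2D_T}U_\tau U_{\tau'}.$$

Hence (10) and (12) give

$$\frac1{\#\mathcal T}\sum_\tau\mathbb G_\tau(|\hat\tau-\tau|\le D_T)\le\frac Cz+Ce^{z/2}\Big(\frac{1+2D_T}T\Big)^{(1-\kappa_1)/2}.$$

The same order of limits proves (ii). ∎

### A.5 Above and at the threshold

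PROOF OF PROPOSITION 4: Let $R$ be the statistic (5) computed with the true single-scale spectra.

*Step 1: no change.* Take $m=1$ in (5). Markov's inequality gives

$$\mathbb G_0\big(\max_tR(t)\ge-1-\log\log T\big)\le CTn^{-\kappa_1}\log T\to0.\tag{13}$$

*Step 2: the true time.* Work under $\mathbb G=\mathbb G_{\tau/T,\Gamma}$ with $\kappa(\Gamma)\ge\kappa_0$, and choose $\Gamma'\in\mathcal N$ within $\eta$ of $\Gamma$. Replacing $\Gamma$ by $\Gamma'$ lowers the mean log-likelihood ratio by the KL divergence between the two marginal laws. With $\ell=1+\log(n/m)$, Property 1 and (G1) therefore give

$$\mathbb E\log\Lambda^{[m,n]}_{\tau/T,\Gamma'}\ge(\kappa_0-C\eta^2)\ell-C\sqrt\ell.$$

Fix $\eta$ with $C\eta^2\le(\kappa_0-\kappa_1)/2$. The fourth central moment is at most $C\ell^2$. Summing over $n/m=2^i$ as in the proof of (10), we find for large $z$

$$\mathbb G(R(\tau)<-z)\le C/z.\tag{14}$$

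*Step 3: wrong times.* Let $d=|t-\tau|\ge1$, and take the least $m\in\{1,2,4,\dots,n\}$ with $m\ge n/d$. Then $md/T\ge n/T$, which is a constant, and $n/m\ge cd$. Property 1(ii) and Markov's inequality give $\mathbb G(R(t)\ge-z-2)\le Ce^zd^{-\kappa_1}$. Thus

$$\mathbb G\Big(\max_{|t-\tau|>D}R(t)\ge-z-2\Big)\le Ce^zD^{1-\kappa_1}.\tag{15}$$

By Proposition 1 and (G2), the events in (13)–(15) have uniformly small probability under the corresponding $\mathbb P_S$ whenever these bounds are small. Suppose that $\max_t|\tilde R(t)-R(t)|\le1$ with probability tending to one uniformly. Then (13) gives the size, and (14) with $z=\log\log T-1$ gives the power. The dating claim follows from (14) and (15) by choosing first $z$ and then $D$ large. It remains to prove the supposition.

*Step 4: estimated spectra.* All $O_P$ terms below are uniform over the classes of Definition 2. Write $\|f\|_{\mathbb A}=\sum_r\|f[r]\|_F$, which is a submultiplicative norm. For $|r|\le T^{1/3}$, the estimator $\tilde S_j[r]$ is unbiased, and (G3) bounds its variance by $C/T$. By (6), the norms of the omitted coefficients sum to $O(T^{-1/6})$. Hence $\|\tilde S_j-S_j\|_{\mathbb A}=O_P(T^{-1/6})$.

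Represent the inverse square root by a Cauchy integral over a fixed contour in the right half-plane that surrounds $[c_0/2,2/c_0]$. On this contour the functions $(\zeta I-S_j)^{-1}$ are uniformly bounded and Lipschitz, so (6) bounds their $\mathbb A$-norms. A Neumann series then gives

$$\|\tilde S_j^{-1/2}-S_j^{-1/2}\|_{\mathbb A}=O_P(T^{-1/6}).$$

Expand this difference over frequencies and matrix entries. The estimated edge vector then satisfies $\tilde w-w=\sum_\nu\alpha_\nu w_\nu$, with $\sum_\nu|\alpha_\nu|=O_P(T^{-1/6})$. There are $O(T)$ vectors $w_\nu$, each a deterministic linear contraction of $(Z_j)_j$.

The scan uses $O(T\log T)$ matrices $B=A^{\mathcal I}(I+A^{\mathcal I})^{-1}$. Since $H$ is positive semidefinite, each has $\operatorname{tr}|B|\le C\operatorname{tr}H\le C\log T$. The coordinates of $w$ and of the $w_\nu$ in the eigenbases of these matrices are polynomially many Gaussian variables of bounded variance. Their maximum modulus is $O_P(\sqrt{\log T})$.

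It follows that $\||B|^{1/2}w\|$ and $\||B|^{1/2}w_\nu\|$ are $O_P(\log T)$, simultaneously for all $B$ and $\nu$. Therefore, uniformly in $B$,

$$|\tilde w^*B\tilde w-w^*Bw|\le\||B|^{1/2}(\tilde w-w)\|\big(\||B|^{1/2}\tilde w\|+\||B|^{1/2}w\|\big)=O_P(T^{-1/6}\log^2T).$$

This proves the supposition. ∎

PROOF OF PROPOSITION 5: It again suffices to work in the edge model. Fix an integer $q$. For $0\le i\le q$, put $\ell_i=(\log n)^{2^{i-q}}$ and $m_i=\lfloor e^{\ell_i}\rfloor$, so that $\ell_{i-1}=\sqrt{\ell_i}$. For $1\le i\le q$, let $\mathcal I_i=[m_{i-1}+1,m_i]$.

Reject if $\Lambda^{\mathcal I_i}_{\theta',\Gamma}\ge m_i\ell_i$ for some $i\geq1$ and some $\theta'\in\{0,1/m_i,\dots,1-1/m_i\}$. The size is at most $\sum_{i=1}^q1/\ell_i$, which tends to zero.

Under $\mathbb G_{\theta,\Gamma}$, let $\theta_i$ be the point of the $i$th grid nearest to $\theta$, and put $N_i=\log\Lambda^{\mathcal I_i}_{\theta_i,\Gamma}$. The entries of $H_\theta-H_{\theta_i}$ have modulus at most $1/m_i$, so its restriction to $\mathcal I_i$ has Frobenius norm at most one. By Property 1(i), (G1) and (G3), for large $T$,

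$$\mathbb EN_i\ge\ell_i-C\sqrt{\ell_i},\qquad c\ell_i\le\operatorname{Var}N_i\le C\ell_i.$$

These constants do not depend on $q$. By (11) and (G3), the covariances between different $N_i$ are bounded.

Any fixed linear combination of the standardised $N_i$ is a centred quadratic form whose matrix tends to zero in operator norm. Diagonalisation and Lyapunov's theorem show that these variables converge jointly to independent standard normals, along any sequence of values of $\theta$.

The rejection level for $N_i$ is at most $\ell_i+o(\sqrt{\ell_i})$. The miss probability is therefore at most $(1-p)^q+o(1)$, for some $p>0$ independent of $q$. Letting $q$ grow sufficiently slowly with $T$ completes the proof. ∎

### A.6 Haar wavelets

PROOF OF PROPOSITION 6: With $\lambda_a=2\pi a/T$, the covariance in the Fourier basis is exactly

$$\mathbb E\hat X_a\hat X_b^*=\sigma^2\delta_{ab}I+\sum_{l,l'}\varphi_l(\lambda_a)\overline{\varphi_{l'}(\lambda_b)}S_{ll'}[a-b].\tag{16}$$

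The $\varphi_l$ are fixed trigonometric polynomials. This covariance and the matrices $F(u,\omega)$ thus have eigenvalues in $[\sigma^2,C]$. In particular, the matrix $\Gamma(S)$ of part (ii) has norm at most some fixed $\beta<1$.

(i) Splicing deletes the entries of (16) that join different bands. By the count leading to (7), they have bounded Frobenius norm. The remaining block diagonal matrix also has eigenvalues in $[\sigma^2,C]$. Apply (G1) and (G2) in both directions.

(ii) Multiply the retained coefficients of the two groups by $F_{11}(\lambda_a)^{-1/2}$ and $F_{22}(\lambda_b)^{-1/2}$. Each group then has identity covariance, and their cross-covariance is

$$\sum_{l,l'}\varphi_l(\lambda_a)F_{11}(\lambda_a)^{-1/2}\,S^{(1,2)}_{ll'}[a-b]\,F_{22}(\lambda_b)^{-1/2}\overline{\varphi_{l'}(\lambda_b)}.$$

The between-group blocks $S^{(1,2)}_{ll'}$ have an expansion of the form (8). In particular, $|r|\,\|S^{(1,2)}_{ll'}[r]\|_F\le C$.

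For indices in the two windows of length $n$ on either side of $e_j$, both $\lambda_a$ and $\lambda_b$ lie within $2\pi|a-b|/T$ of $\omega_j$. Replacing them by $\omega_j$ in the smooth factors changes each entry by $O(1/T)$, and hence the whole block by $O(1)$ in Frobenius norm. After this replacement, the leading term of (8) gives $H_\theta\otimes\Gamma(S)$. The negative frequencies are symmetric, and all other terms are bounded as in Appendix A.1.

Proposition 1 therefore holds for the retained data. The arguments of Appendices A.2, A.4 and A.5 apply unchanged to rectangular $\Gamma$. Step 4 in the proof of Proposition 4 is not needed, since the standardising filters are known. ∎
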